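# The Exact Worst-Case Loss of Probabilistic Multi-Level Checkpointing with Level-Dependent Restart Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the multi-level checkpointing protocol of Jayasekara, Harwood and Karunasekera, one checkpoint is written per interval and its level is drawn at random. A failure is repaired from the latest checkpoint of a sufficient level, at that checkpoint's restart cost. We determine how much can be gained by choosing the levels in any other way. We keep their single-process model, with Poisson failures, $L\ge3$ levels, failure rates that fall with the level and costs that rise with it. We prove that the optimally tuned probabilistic scheme wastes at most $\gamma_L$ times as much as any adaptive policy, where $\gamma_L>1$ solves $\gamma^2(1-1/\gamma)^{L-2}=2$, and that no smaller factor is valid. Thus $\gamma_3=2$, $\gamma_4=1+\sqrt2$ and $\gamma_L\sim L/(2\ln L)$. On some systems every probabilistic scheme and every equally spaced nested pattern has utilization $O(\sqrt{\ln L/L})$, while a fixed schedule reaches $1-O(\sqrt{\ln L/L})$. That schedule lists a binary tree in pre-order, and on every system of the model a schedule of this kind has at most 8 times the optimal waste. The bound $\gamma_L$ extends to their utilization formula for stream topologies of any depth.

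**Index Terms**—Fault tolerance, multi-level checkpoint, restart cost, lower bound, stream processing.

## 1 Introduction

Large stream processing systems suffer failures of very different severity, from an exception in one thread to the loss of a rack. Multi-level checkpointing answers frequent, mild failures with cheap checkpoints, and rare, severe failures with expensive ones. Jayasekara, Harwood and Karunasekera [1] proposed a version that suits existing stream processors. It has a single checkpoint interval $T$, and in each interval it selects level $l$ with probability $p_l$. They derive the *utilization* $U$, the fraction of time spent on work that is kept, and maximize it over $T$ and the probabilities. This leaves open how far the *waste* $1-U$ could be reduced by a different rule for selecting levels.

One might expect the answer to be a small constant. Random gaps between checkpoints roughly double the mean rollback. In a first-order calculation that ignores restarts, this costs a factor of $\sqrt2$ once the frequencies are retuned. However, restarts are not negligible in stream processing. In the Flink measurements of [1], checkpoints take less than half a second, restarts take 10 to 20 seconds, and the optimal intervals are 18 to 34 seconds.

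The protocol of [1] also has a distinctive recovery rule. It restores the latest checkpoint that can repair the failure, and pays the restart cost *of that checkpoint*. After a level-3 checkpoint, every level-2 failure therefore pays for a level-3 restart until a level-2 checkpoint is written. Random selection leaves the system in this state for a whole level-2 gap, and can compensate only by making level-3 checkpoints rarer relative to level-2 checkpoints. The same conflict arises at every level, and the extra rollback compounds. A schedule such as
$$3,2,1,1,2,1,1,\quad 3,2,1,1,2,1,1,\quad\dots$$
avoids the conflict by following each expensive checkpoint with cheaper ones at once.

### 1.1 Our contribution

We determine the exact worst-case size of this effect. The following results hold in the single-process model of [1] with $L\ge3$ levels. Every policy uses one interval and the recovery rule above.

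- **A limit on improvement.** No policy, however adaptive, reduces the waste of the best probabilistic scheme by more than the factor $\gamma_L>1$ defined by
$$\gamma_L^2\,(1-1/\gamma_L)^{L-2}=2.\tag{1}$$
This holds for all parameter values, with no assumption that failures are rare (Theorem 1).
- **Matching examples.** For every $L$ there are systems on which a fixed schedule comes arbitrarily close to this factor (Theorem 3). For 3, 4 and 5 levels it is $2$, $2.414$ and $2.769$, and it grows as $L/(2\ln L)$. Equally spaced nested patterns can lose asymptotically as much, so the usual derandomization does not help.
- **The largest gain in utilization.** Over all $L$-level systems, the supremum of the utilization gained over the best probabilistic scheme is $1-\Theta(\sqrt{\ln L/L})$ (Theorem 4).
- **A remedy.** On every system, a schedule that lists a binary tree in pre-order has at most 8 times the optimal waste (Theorem 2).

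Section 2 states the model and Section 3 derives the utilization of each kind of policy. Section 4 proves the two guarantees and Section 5 constructs the examples. Section 6 adds the token delay of a stream topology. Related work is in Section 7, and Section 8 concludes.

## 2 Interval-based Checkpointing

As in [1], a *system* has $L$ levels, with
$$\lambda_1>\dots>\lambda_L>0,\qquad 0<c_1<\dots<c_L,\qquad 0<r_1<\dots<r_L$$
as its failure rates, checkpoint costs and restart costs. The failures of the different levels are independent Poisson processes. We take $L\ge3$ and write $\Lambda_l=\sum_{i\le l}\lambda_i$ and $\Lambda=\Lambda_L$.

The system makes repeated *attempts* to complete an interval of length $T>c_L$. Before each attempt a *policy* selects a level $j$, using the entire past and any randomness it likes. If no failure occurs, the attempt yields $T-c_j$ units of work and a level-$j$ checkpoint.

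The *history* lists the levels of the completed checkpoints that have not been rolled back. Its first entry is $L$, for the initial state. For a given history, let $J_l$ be the last entry that is at least $l$, and let $A_l$ be the number of entries after it. A level-$l$ failure ends the attempt, deletes these $A_l$ entries and causes a restart from level $J_l$.

Following [1], a restart from level $j$ is exposed only to failures of levels at most $j$, and each of these makes it begin again. Its mean duration is
$$\rho_j=\frac{e^{\Lambda_jr_j}-1}{\Lambda_j},\tag{2}$$
which increases with $j$. We put $c_0=\rho_0=0$, $\Delta c_l=c_l-c_{l-1}$ and $\Delta\rho_l=\rho_l-\rho_{l-1}$.

Stop the system when it completes its $N$th checkpoint, counting deleted ones, and divide the expected work in the history by the expected elapsed time. The utilization is the upper limit of this ratio as $N\to\infty$. Let $U^*(T)$ be its supremum over all policies. Let $U_{\rm pr}(T)$ be its supremum over *probabilistic* policies, which draw the level of every attempt independently from one distribution. When the argument $T$ is omitted, the supremum is also taken over $T>c_L$.

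Finally, put
$$\tau=\frac{e^{\Lambda T}-1}{\Lambda},\qquad\theta=\frac T\tau<1 .$$
Restarts aside, the mean time per completed checkpoint is $\tau$. In every attempt, a level-$l$ failure is $\lambda_l\tau$ times as likely as a success.

## 3 $L$-level Utilization Model

A *spacing vector* $s$ satisfies $1=s_1\le\dots\le s_L<\infty$. It describes a history in which a fraction $1/s_l$ of the entries are at least $l$. The overheads of checkpointing and of rollback are measured by
$$K(s)=\frac1T\sum_l\frac{\Delta c_l}{s_l}<1,\qquad h(s)=\frac\tau2\sum_l\lambda_l(s_l-1).$$
For restarts we use $R=\sum_l\lambda_l\rho_l$ and
$$Z(s)=R+\sum_i\frac{\Delta\rho_i}{s_i}\sum_{l<i}\lambda_ls_l,$$
$$z(s)=R+Q(s),\qquad Q(s)=\sum_i\frac{\Delta\rho_i}{s_i}\sum_{l<i}\lambda_l .$$
We will see that random selection pays the restart overhead $Z$, whereas the bound for arbitrary policies contains only $z$. The factors $s_l$ that distinguish them are the source of the loss.

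### 3.1 With random levels

With $1/s_l=\sum_{i\ge l}p_i$, the utilization formula of [1, Section 5] reads
$$F(s)=\theta\,\frac{(1-K(s))(1-2h(s))}{1+Z(s)}.\tag{3}$$
Rollbacks delete low-level checkpoints more often than high-level ones, so the surviving levels are not distributed as the selected ones. We first show that the optimum of (3) is nevertheless exact.

Consider a probabilistic policy $p$. If $p_L=0$, every level-$L$ failure deletes all progress and the utilization is zero. If $p_L>0$, extend the independent outcomes of the attempts into the infinite past. Level-$L$ entries are never deleted, so this defines a stationary history that is infinite to the left. Two histories driven by the same outcomes agree from their first new level-$L$ entry onwards. Hence the stationary law is unique and determines the utilization.

Let $\pi$ be the stationary distribution of the last entry. The event that this entry was written $k$ attempts ago and equals $j$ depends only on the last $k$ outcomes. On that event, the earlier entries form the history as it stood before those attempts, which is independent of them and stationary. By iteration, the entries are independent with distribution $\pi$.

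Define $s$ by $1/s_l=\sum_{i\ge l}\pi_i$. Then $\mathbb E A_l=s_l-1$, and $\mathbb P[J_l\ge i]=s_l/s_i$ for $i\ge l$. Per completed checkpoint, the mean elapsed time is therefore $\tau(1+Z(s))$ and the history grows by $1-2h(s)$ entries. These carry mean work $T(1-K(s))$, so the utilization is $F(s)$.

Conversely, take any $s$ with $2h(s)<1$ and the corresponding $\pi$, and set
$$p_j=\pi_j\Big(1+\Lambda\tau-\tau\sum_{l\le j}\lambda_ls_l\Big).$$
The bracket is at least $1-2h(s)>0$, and the $p_j$ sum to 1. Apply one attempt to a history with independent $\pi$-distributed entries. The new last entry is $j$ with probability
$$\frac{p_j+\tau\pi_j\sum_{l\le j}\lambda_ls_l}{1+\Lambda\tau}=\pi_j,$$
and the entries before it are again independent of it and of each other, with distribution $\pi$. So this is the stationary law for $p$. We conclude that
$$U_{\rm pr}(T)=\sup_sF(s)>0.\tag{4}$$

### 3.2 With a fixed sequence of levels

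A *schedule* is a word $w=w_0\dots w_{P-1}$ with $w_0=L$. It gives entry $i$ of the history the level $w_{i\bmod P}$. Write $A_l(i)$ and $J_l(i)$ for the values at the history $w_0\dots w_i$. With a bar denoting the average over $0\le i<P$, let
$$K_w=\frac{\overline{c_{w_i}}}{T},\qquad h_w=\tau\sum_l\lambda_l\overline{A_l(i)},$$
$$z_w=\sum_l\lambda_l\overline{\rho_{J_l(i)}},\qquad\eta_w=\tau\sum_l\lambda_l\max_iA_l(i).$$
Between consecutive entries that are at least $l$, the value of $A_l$ runs through $0,1,2,\dots$. Hence $h_w\le\eta_w/2$.

Let $t_i\ge\tau$ be the mean time to advance from entry $i$ to entry $i+1$. The attempts made from entry $i$ take mean time $\tau$ and include on average $\lambda_l\tau$ failures of level $l$. Each failure requires a restart and a return to entry $i$, so
$$t_i=\tau+\tau\sum_l\lambda_l\Big(\rho_{J_l(i)}+\sum_{j=i-A_l(i)}^{i-1}t_j\Big).$$
Sum this over $i$, and let $\omega_j$ be the total coefficient of $t_j$ on the right. Then $0\le\omega_j\le\eta_w$ and $\sum_j\omega_j=Ph_w$. For $S=\sum_i(t_i-\tau)$ we get
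$$S=P\tau(h_w+z_w)+\sum_j\omega_j(t_j-\tau),$$
where the last sum lies between $0$ and $\eta_wS$. The process regenerates after each period, so its utilization is $U_w=PT(1-K_w)/(P\tau+S)$. Thus $U_w\le\theta(1-K_w)/(1+h_w+z_w)$ always, and for $\eta_w<1$,
$$U_w\ge\frac{\theta(1-K_w)}{1+(h_w+z_w)/(1-\eta_w)}\ge\theta\,\frac{(1-K_w)(1-\eta_w)}{1+z_w}.\tag{5}$$

An *equally spaced nested pattern* has an integer spacing vector in which each $s_l$ divides $s_{l+1}$. Entry $i$ receives the highest level $l$ such that $s_l$ divides $i$. For such a pattern $A_l(i)=i\bmod s_l$, and for $j>l$ we have $J_l(i)\ge j$ at a fraction $s_l/s_j$ of the positions. Hence $K_w=K(s)$, $h_w=h(s)$ and $z_w=Z(s)$.

Let $U_{\rm pat}$ be the supremum of the utilization over these patterns and over $T$. Since $(1-2h)(1+2h+Z)\le1+Z$, a single bound covers patterns ($\sigma=1$) and probabilistic policies ($\sigma=2$):
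$$U\le\frac{\theta(1-K(s))}{1+\sigma h(s)+Z(s)}.\tag{6}$$

### 3.3 With an arbitrary policy

Run any policy until its $N$th completed checkpoint, and let $j_0,\dots,j_M$ be the final history, so that $M\ge1$. Let $f$ be a nonnegative function of the history at the start of an attempt. Conditioning on the past of each attempt gives
$$\mathbb E\sum_{\text{level-}l\text{ failures}}f=\lambda_l\tau\,\mathbb E\sum_{\text{successes}}f\ \ge\ \lambda_l\tau\,\mathbb E\sum_{i<M}f(j_0\dots j_i).\tag{7}$$
The inequality holds because each surviving entry $j_{i+1}$ was written by a separate success, at a time when the history was $j_0\dots j_i$.

Let $C_l\ge1$ count the indices $i<M$ with $j_i\ge l$. Then $m_l=\mathbb EM/\mathbb EC_l$ defines a spacing vector. The counted indices begin $C_l$ blocks that partition $0,\dots,M-1$, and a block of length $x$ contributes $x(x-1)/2$ to the sum of $A_l$. Two applications of the Cauchy–Schwarz inequality give
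$$\mathbb E\sum_{i<M}A_l(j_0\dots j_i)\ge\frac12\,\mathbb E\Big[\frac{M^2}{C_l}-M\Big]\ge\frac{m_l-1}{2}\,\mathbb EM.$$
The failures delete $N-M$ entries in total. So (7) with $f=A_l$ yields $N\ge(1+h(m))\,\mathbb EM$.

Next take $f=\rho_{J_l}$. At the history $j_0\dots j_i$ we have $J_l\ge\max(l,j_i)$. The expected time spent on restarts is therefore at least
$$\tau\,\mathbb EM\sum_l\lambda_l\Big(\rho_l+\sum_{i>l}\frac{\Delta\rho_i}{m_i}\Big)=\tau z(m)\,\mathbb EM.$$
The attempts themselves take expected time $N\tau$. The expected elapsed time is thus at least $\tau(1+h(m)+z(m))\,\mathbb EM$, and it tends to infinity with $N$. The expected work is at most $T(1-K(m))\,\mathbb EM+c_L$. We obtain
$$U^*(T)\le\theta(1-W),\quad\text{where}\quad1-W=\max_m\frac{1-K(m)}{1+h(m)+z(m)}.\tag{8}$$
The maximum is over spacing vectors. It is attained, because the ratio is positive and continuous and tends to zero as $m_L\to\infty$.

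## 4 Optimization of Utilization

Fix $T$ and a maximizer $m$ in (8). In this section $K,h,z,Q$ without an argument are the values at $m$.

### 4.1 Inflating the overheads

Our constructions multiply each overhead by a bounded factor. To find the effect on the waste, write $y_+=\max(y,0)$ and define
$$\phi(x)=\frac{(1-xK)_+(1-xh)_+}{1+xz}.$$
We show that
$$\phi(x)\ge1-xW\qquad\text{for all }x\ge2.\tag{9}$$

For $0<t\le1$, the spacing vector with coordinates $1+t(m_l-1)\ge tm_l$ has overheads at most $K/t$, $th$ and $z/t$. By the optimality of $m$, the derivative of $(1-K/t)/(1+th+z/t)$ at $t=1$ is nonnegative. This says that
$$K+z-(1-2K)h\ge0.$$
Expanding both sides verifies the identity
$$\begin{aligned}&(1-2K)(1-2h)(1+h+z)-(1-2K-h-z)(1+2z)\\&\qquad=2(h+z)\big(K+z-(1-2K)h\big).\end{aligned}$$
Consequently
$$\frac{(1-2K)(1-2h)}{1+2z}\ge\frac{1-2K-h-z}{1+h+z}=1-2W.$$
If $W<1/2$, the right side is positive. Then $1-2K>0$, hence $1-2h>0$, and $\phi(2)\ge1-2W$. If $W\ge1/2$, the same inequality is trivial.

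The function $\phi$ is a product of nonnegative, nonincreasing, convex functions, so it is convex. Since $\phi(0)=1$, the quotient $(1-\phi(x))/x$ is nonincreasing. This proves (9).

### 4.2 Tuning the probabilities

Given $0<\alpha\le1$ and $g>1$, define successively, from $Y_0=0$,
$$s_l=1+\alpha(m_l-1)+\frac{Y_{l-1}}{(g-1)\lambda_l},\qquad Y_l=\sum_{i\le l}\lambda_i(s_i-1).$$
The last term of $s_l$ stretches level $l$ in proportion to the rollback at the levels below it. Since $\lambda_l$ decreases while $m_l$ and $Y_l$ do not, $s$ is a spacing vector. It satisfies $s_l\ge\alpha m_l$.

We have $Y_1=0$ and $Y_l=\frac g{g-1}Y_{l-1}+\alpha\lambda_l(m_l-1)$, which bounds $h(s)=\tau Y_L/2$. We also have $Y_{i-1}/s_i\le(g-1)\lambda_i$, so
$$Z(s)=R+Q(s)+\sum_i\Delta\rho_i\frac{Y_{i-1}}{s_i}\le R+\frac Q\alpha+(g-1)R.$$
Together these give
$$K(s)\le\frac K\alpha,\qquad h(s)\le\alpha\Big(\frac g{g-1}\Big)^{L-2}h,\qquad Z(s)\le gR+\frac Q\alpha.\tag{10}$$

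The left side of (1) is increasing for $\gamma>1$ and equals $2^{4-L}\le2$ at $\gamma=2$. Hence $\gamma_L\ge2$. Take $g=\gamma_L$ and $\alpha=1/\gamma_L$. By (1) and (10),
$$K(s)\le\gamma_LK,\qquad2h(s)\le\gamma_Lh,\qquad Z(s)\le\gamma_Lz.\tag{11}$$
Now (4) and (9) give $U_{\rm pr}(T)\ge\theta\phi(\gamma_L)\ge\theta(1-\gamma_LW)$. Therefore
$$1-U_{\rm pr}(T)\le1-\theta+\gamma_L\theta W\le\gamma_L\big(1-\theta(1-W)\big),$$
and (8) completes the proof of the following.

**Theorem 1.** *For every system of Section 2 and every $T>c_L$,*
$$1-U_{\rm pr}(T)\le\gamma_L\,\big(1-U^*(T)\big).$$
*In particular, $1-U_{\rm pr}\le\gamma_L(1-U^*)$.*

### 4.3 Ordering the levels

Choose integer *heights* $0=v_1\le\dots\le v_L$, and let $a(v)=\max\{l:v_l\le v\}$. Define words
$$B_0=a(0),\qquad B_v=a(v)\,B_{v-1}B_{v-1}.$$
The *pre-order schedule* is $w=B_{v_L}$. It lists the nodes of a complete binary tree, parents first, and gives level $a(v)$ to the nodes of height $v$.

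An entry is at least $l$ exactly when its height is at least $v_l$. The word $w$ consists of copies of $B_{v_l}$ and single entries of greater height. Hence:

- (a) a fraction at most $2^{-v_l}$ of the entries are at least $l$;
- (b) $A_l(i)\le2^{v_l+1}-2$;
- (c) $J_l(i)=w_i$ if $w_i\ge l$, and $J_l(i)=a(v_l)$ otherwise.

To choose the heights, put $\mu_l=\sum_{i\ge l}\lambda_i$, $m_0=0$, and
$$u_l=\sum_{j\le l}(m_j-m_{j-1})\sqrt{\mu_j/\mu_l},\qquad v_l=\lfloor\log_2u_l\rfloor.$$
Then $u_1=1$ and $u_l\ge m_l$. The products $u_l\sqrt{\mu_l}$ are nondecreasing, and so are the $u_l$.

*Checkpointing.* By (a), a fraction at most $2/m_l$ of the entries are at least $l$. Hence $K_w\le2K$.

*Rollback.* With $\mu_{L+1}=0$, we have $\lambda_l/\sqrt{\mu_l}\le2(\sqrt{\mu_l}-\sqrt{\mu_{l+1}})$. Exchanging the order of summation gives
$$\sum_l\lambda_lu_l\le2\sum_j(m_j-m_{j-1})\mu_j=2\sum_l\lambda_lm_l.$$
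By (b), $\eta_w\le2\tau\sum_l\lambda_l(u_l-1)\le8h+2\Lambda\tau$.

*Restarts.* By (c), $\rho_{J_l(i)}\le\rho_{a(v_l)}+(\rho_{w_i}-\rho_l)_+$. By (a), the second term contributes at most $2Q$ to $z_w$. For the first term, let $i'$ be the lowest level with the same height as level $i$. Then $\sqrt{\mu_{i'}/\mu_i}\le u_i/u_{i'}<2$, and so
$$\sum_l\lambda_l\rho_{a(v_l)}=\sum_i\Delta\rho_i\,\mu_{i'}\le4\sum_i\Delta\rho_i\,\mu_i=4R.$$
Hence $z_w\le4z$.

Substituting into (5), and using (9) and $\theta\tau=T$, we obtain
$$U_w\ge\theta\big(\phi(8)-2\Lambda\tau\big)\ge\theta(1-8W)-2\Lambda T.$$
This also holds if $\eta_w\ge1$, because then $\phi(8)\le2\Lambda\tau$.

From $e^x-1\ge x+x^2/2$ we have $1-\theta\ge\Lambda T/(2+\Lambda T)$. If $1-\theta<1/8$, then $\Lambda T<1$ and $2\Lambda T\le6(1-\theta)$, so $1-U_w\le8(1-\theta+\theta W)$. If $1-\theta\ge1/8$, this last inequality is trivial. With (8), we have proved:

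**Theorem 2.** *For every system of Section 2 and every $T>c_L$, the pre-order schedule above satisfies $1-U_w\le8\,(1-U^*(T))$.*

## 5 Comparison to Probabilistic and Pattern-based Checkpointing

Both examples rest on one inequality. Since $R\ge\sum_i\lambda_i\Delta\rho_i$,
$$Z(s)\ge\sum_i\lambda_i\Delta\rho_i\,\frac{\lambda_1s_1+\dots+\lambda_is_i}{\lambda_is_i}.\tag{12}$$
The fractions in (12) stay moderate only if the partial sums grow geometrically. However, the last partial sum determines the rollback overhead.

We specify restart costs through the $\rho_l$. By (2), $r_l=\ln(1+\Lambda_l\rho_l)/\Lambda_l$.

### 5.1 With a fixed number of levels

Fix $L\ge3$ and $\sigma\in\{1,2\}$. Let $\gamma>1$ solve $\gamma^2(1-1/\gamma)^{L-2}=\sigma$, and put
$$b=\frac1{2(\gamma-1)},\qquad V=1+(L-2)b.$$
For an integer $k\to\infty$, consider the following system.

| Level | $\lambda_l$ | $c_l$ | $\rho_l$ |
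|---|---|---|---|
| $1$ | $2$ | $k^{-7}$ | $k^{-4}$ |
| $2$ | $1$ | $k^{-4}/2+2k^{-7}$ | $k^{-3}$ |
| $l\ge3$ | $k^{1-l}$ | $k^{-4}/2+lk^{-7}$ | $bk^{l-3}$ |

Here $r_1\sim k^{-4}$, $r_2\sim k^{-3}$, $r_3$ tends to a positive constant, and $r_l\sim\frac{l-3}3\ln k$ for $l\ge4$. So all the orderings of Section 2 hold for large $k$.

*A fixed schedule.* Take $T=k^{-4}$. Let $S_2$ be a 2 followed by $k^2-1$ ones, let $S_l$ be an $l$ followed by $k$ copies of $S_{l-1}$, and take $w=S_L$. For $l\ge2$ we have $k^l\le|S_l|=(1+o(1))k^l$. A fraction at most $k^{-l}$ of the entries equal $l$, and $A_l(i)<|S_l|$. It follows that
$$K_w\le\big(\tfrac12+o(1)\big)k^{-2},\qquad2h_w\le\eta_w\le(1+o(1))k^{-2}.$$
In this word $J_l(i)=\max(l,w_i)$ for all $l$ and $i$. Hence
$$z_w\le R+\Lambda\sum_{l\ge2}\rho_lk^{-l}=(L-2)bk^{-2}+O(k^{-3}).$$
Since $1-\theta=O(k^{-4})$, the first inequality in (5) gives
$$1-U_w\le(V+o(1))\,k^{-2}.\tag{13}$$

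*Random levels and patterns.* Take any $T>c_L$ and any $s$, and let $\widehat U$ be the right side of (6). We show that $1-\widehat U\ge(\gamma V-o(1))k^{-2}$, uniformly in $T$ and $s$.

We may assume $1-\widehat U\le\gamma Vk^{-2}$. Then $1-\theta$, $K(s)$, $h(s)$ and $Z(s)$ are all $O(k^{-2})$, and
$$1-\widehat U=\tfrac12\Lambda T+K(s)+\sigma h(s)+Z(s)+O(k^{-4}).$$
Put $X_l=k^2T\sum_{i=2}^l\lambda_is_i$, and $y_l=\ln(X_l/X_{l-1})>0$ for $l\ge3$. Using $\Delta c_2\ge k^{-4}/2$, $\tau\ge T$ and $\Lambda\ge2\sum_{i\ge2}\lambda_i$, we get
$$k^2K(s)\ge\frac1{2X_2},\qquad k^2\big(\tfrac12\Lambda T+\sigma h(s)\big)\ge\frac{\sigma X_L}2.$$
The sum of these two lower bounds is at least $\sqrt{\sigma X_L/X_2}$. For $l\ge3$ we have $\lambda_l\Delta\rho_l=(1-o(1))bk^{-2}$, and the $l$th fraction in (12) is at least $X_l/(X_l-X_{l-1})=1/(1-e^{-y_l})$. Therefore $k^2(1-\widehat U)\ge(1-o(1))G(y)-o(1)$, where
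$$G(y)=\sqrt\sigma\,\exp\Big(\frac12\sum_{l=3}^Ly_l\Big)+b\sum_{l=3}^L\frac1{1-e^{-y_l}}.$$

The function $G$ is convex on the positive orthant. At the point where every $y_l$ equals $\ln\frac\gamma{\gamma-1}$, its first term is $\gamma$ and each fraction is $\gamma$. Each partial derivative there is $\gamma/2-b\gamma(\gamma-1)=0$. So the minimum of $G$ is $\gamma V$, as required. Comparing with (13) gives:

**Theorem 3.** *For every $L\ge3$ and $\xi>0$, there are a system of Section 2 and a schedule $w$ with*
$$1-U_{\rm pr}\ge(\gamma_L-\xi)(1-U_w).$$
*Hence the factor in Theorem 1 is the best possible. There are also a system and a schedule $w$ with $1-U_{\rm pat}\ge(\beta_L-\xi)(1-U_w)$, where $\beta_L>1$ solves $\beta^2(1-1/\beta)^{L-2}=1$.*

For instance, $\beta_3$ is the golden ratio and $\beta_4=2$. Both defining equations have the form $(L-2)\ln\frac\gamma{\gamma-1}=\ln(\gamma^2/\sigma)$. As $L\to\infty$ this forces $\gamma\to\infty$ and $L\sim2\gamma\ln\gamma$. Hence $\gamma_L\sim\beta_L\sim L/(2\ln L)$.

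### 5.2 With a growing number of levels

In the preceding example both wastes tend to zero. With many levels, almost all of the utilization can be at stake. Put $\varepsilon=\sqrt{\ln L/L}$ and take
$$\lambda_l=2^{-l},\qquad\rho_l=\frac\varepsilon L\,2^l,\qquad L^{-3}\le c_1<\dots<c_L\le2L^{-3}.$$
With $x=2^l-1$ and $\zeta=\varepsilon/L<1$, we have $r_l=(1+1/x)\ln(1+\zeta x)$. Its derivative in $x$ is at least $\frac\zeta x\big(\frac{1+x}{1+\zeta x}-1\big)>0$, so the restart costs increase as required.

*A pre-order schedule.* Take $T=L^{-2}$ and $v_l=l-1$. Then $1-\theta\le L^{-2}$, $\tau\le2T$ and $K_w\le2/L$. Properties (a)–(c) give
$$\eta_w\le\tau L\le\frac2L,\qquad z_w\le R+\Lambda\sum_l\rho_l2^{1-l}\le3\varepsilon.$$
By (5), $U_w\ge1-3\varepsilon-5/L$.

*Random levels and patterns.* Take any $T>c_L$ and any $s$. Now put $X_l=\sum_{i\le l}\lambda_is_i$, so that $X_1=1/2$, and $y_l=\ln(X_l/X_{l-1})$ for $l\ge2$. If $X_L\ge L^4+1$, then $h(s)=\tau(X_L-\Lambda)/2\ge L/2$. Otherwise $\sum_ly_l=\ln(2X_L)\le5\ln L$. In that case (12), the bound $1-e^{-y}\le y$ and the Cauchy–Schwarz inequality give
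$$Z(s)\ge\frac\varepsilon{2L}\sum_{l=2}^L\frac1{y_l}\ge\frac{\varepsilon(L-1)^2}{10L\ln L}\ge\frac1{23\,\varepsilon}.$$
In both cases (6) is at most $23\varepsilon$.

*The order of $\varepsilon$ cannot be improved.* Consider any system with $L$ large, and any $T$. If $U^*(T)\le1-\varepsilon$, then $U^*(T)-U_{\rm pr}(T)\le1-\varepsilon$. Otherwise (8) implies $\theta>1-\varepsilon$, and its maximizer has $K<\varepsilon$ and $h+z<2\varepsilon$.

Apply (10) with $\alpha=1$ and with $g$ defined by $(\frac g{g-1})^{L-2}=\frac1{8\varepsilon}$. Then
$$g\le1+\frac{L-2}{\ln(1/(8\varepsilon))}=O(\varepsilon^{-2}).$$
This gives $K(s)<\varepsilon$, $2h(s)\le1/2$ and $Z(s)\le gz=O(1/\varepsilon)$. By (4), $U_{\rm pr}(T)=\Omega(\varepsilon)$. In either case $U^*(T)-U_{\rm pr}(T)\le1-\Omega(\varepsilon)$, with an absolute constant. We have proved:

**Theorem 4.** *Let $\varepsilon=\sqrt{\ln L/L}$. For every $L\ge3$ there is a system of Section 2 on which a pre-order schedule has utilization at least $1-3\varepsilon-5/L$, while $U_{\rm pr}$ and $U_{\rm pat}$ are at most $23\varepsilon$. As $L\to\infty$, the supremum of $U^*-U_{\rm pr}$ over all $L$-level systems is $1-\Theta(\varepsilon)$.*

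## 6 Extension to Stream Processing

In a stream topology, a checkpoint is complete only when its token has crossed the critical path. With $n$ operators and a delay $\delta$ per hop, this takes $D=(n-1)\delta$. In the process described in [1], an attempt that follows a restart therefore lasts $T+D$, and an attempt that follows a success lasts $T$.

Put $\kappa=e^{\Lambda D}$ and $\theta'=\theta/\kappa$. Solving the recurrence for the effective period in [1, Section 6] gives their utilization formula in the form
$$F_D(s)=\theta'\,\frac{(1-K(s))(1-2\kappa h(s))}{1+Z(s)}.$$
We do not claim that this formula is exact when $D>0$. We compare its optimum with $U_D^*(T)$, the supremum of the actual utilization over all policies.

Restarts aside, the mean time between completed checkpoints is now
$$\frac{1-e^{-\Lambda T}}\Lambda+(1-e^{-\Lambda T})\,\frac{e^{\Lambda(T+D)}-1}\Lambda=\kappa\tau.$$
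In every attempt, a level-$l$ failure is at least $\lambda_l\tau$ times as likely as a success. So (7) holds with its equality replaced by $\ge$, and Section 3.3 yields
$$U_D^*(T)\le\theta'(1-W),\qquad1-W=\max_m\frac{1-K(m)}{1+h(m)+z(m)/\kappa}.$$

The proof of (9) is unchanged when $z$ is replaced by $z/\kappa$, both in $W$ and in $\phi$. Applying (11) to the new maximizer gives
$$\sup_sF_D(s)\ge\theta'\phi(\gamma_L\kappa)\ge\theta'(1-\gamma_L\kappa W)\ge\theta'-\gamma_LW.$$
If $\gamma_LW\le1$, then since $\gamma_L\ge2$,
$$\gamma_L(1-\theta'+\theta'W)-(1-\theta'+\gamma_LW)=(1-\theta')(\gamma_L-1-\gamma_LW)\ge0.$$
If $\gamma_LW>1$, then $\gamma_L(1-U_D^*(T))>1$, while $\sup_sF_D(s)>0$. Both cases give:

**Theorem 5.** *For every system of Section 2, every token delay $D\ge0$ and every $T>c_L$,*
$$1-\sup_sF_D(s)\le\gamma_L\big(1-U_D^*(T)\big).$$

By Theorem 3 with $D=0$, no smaller factor is valid for all topologies.

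## 7 Related Work

Young [2] and Daly [3] derived the classical single-level checkpoint intervals, and Jayasekara et al. [4] gave a single-level utilization model for stream topologies. The protocol studied here, its restart model and the formulas $F$ and $F_D$ are from [1]. That paper optimizes within the probabilistic class and gives no bound on other policies.

Vaidya [5] studied two-level recovery, and Moody et al. [6] evaluated multi-level checkpointing with a Markov model. Di et al. [7] optimized two-level patterns under the assumption that recoveries do not fail. The closest analysis for an arbitrary number of levels is that of Benoit et al. [8]. They obtain a first-order optimal, equally spaced pattern with overhead $\sum_l\sqrt{2\lambda_lC_l}$, where $C_l$ is the cost of level $l$. In their model a checkpoint is accompanied by checkpoints of the lower levels, and restart costs do not enter at first order. Our results are consistent with theirs. They show that equal spacing can be far from optimal when each interval writes one level and the restart cost follows the checkpoint. We know of no earlier bound for this setting that covers adaptive policies.

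Several of our tools are standard. Bounding a schedule by its frequencies, and losing a factor of two in mean age through independent selection, appear in the work of Bar-Noy et al. [9] on periodic maintenance. Rounding relaxed intervals to powers of two is familiar from Roundy's work on lot sizing [10]. In those problems the cost depends on how often each item is served and on the time since its last service. Here it also depends on the level of the checkpoint that provided that service, which gives rise to (12) and to the growth with $L$.

## 8 Conclusion

In the single-process protocol of [1] with $L\ge3$ levels, the supremum of the factor by which a better selection of levels can reduce the waste is exactly $\gamma_L$. For three to five levels this lies between 2 and 2.77, and it is unbounded as levels are added. Equally spaced patterns also have unbounded loss, whereas pre-order schedules stay within a constant factor. Our examples are worst cases, in which high-level restarts cost far more than checkpoints, and we make no claim about the typical gain on deployed systems. We have not optimized the constant 8, and the best guarantee for pre-order schedules remains open.

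## References

[1] S. Jayasekara, A. Harwood, and S. Karunasekera, "Optimal multi-level interval-based checkpointing for exascale stream processing systems," arXiv:1912.07162, 2019.

[2] J. W. Young, "A first order approximation to the optimum checkpoint interval," *Commun. ACM*, vol. 17, no. 9, 1974.

[3] J. T. Daly, "A higher order estimate of the optimum checkpoint interval for restart dumps," *Future Gener. Comput. Syst.*, vol. 22, no. 3, 2006.

[4] S. Jayasekara, A. Harwood, and S. Karunasekera, "A utilization model for optimization of checkpoint intervals in distributed stream processing systems," arXiv:1911.11915, 2019.

[5] N. H. Vaidya, "A case for two-level distributed recovery schemes," in *Proc. ACM SIGMETRICS*, 1995.

[6] A. Moody, G. Bronevetsky, K. Mohror, and B. R. de Supinski, "Design, modeling, and evaluation of a scalable multi-level checkpointing system," in *Proc. SC*, 2010.

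[7] S. Di, Y. Robert, F. Vivien, and F. Cappello, "Toward an optimal online checkpoint solution under a two-level HPC checkpoint model," *IEEE Trans. Parallel Distrib. Syst.*, vol. 28, no. 1, 2017.

[8] A. Benoit, A. Cavelan, V. Le Fèvre, Y. Robert, and H. Sun, "Towards optimal multi-level checkpointing," *IEEE Trans. Comput.*, vol. 66, no. 7, pp. 1212–1226, 2017.

[9] A. Bar-Noy, R. Bhatia, J. Naor, and B. Schieber, "Minimizing service and operation costs of periodic scheduling," *Math. Oper. Res.*, vol. 27, no. 3, 2002.

[10] R. Roundy, "98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems," *Manage. Sci.*, vol. 31, no. 11, 1985.
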